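\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\convnorm}[1]{\lVert #1\rVert_{\mathrm{conv}}}
\newcommand{\samplenorm}[1]{\lVert #1\rVert_{\mathrm{samp}}}
\newcommand{\patchnorm}[1]{\lVert #1\rVert_{\mathrm{patch}}}
\newcommand{\spnorm}[1]{\lVert #1\rVert_{\mathrm{sp}}}

\title{One Chain, Two Substitutions:\\ A Simpler Proof of the Muon-C Norm Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantee for the Muon-C optimizer rests on a theorem of Qing and Li that compares four norms of a convolutional kernel and bounds a Lebesgue constant. Their proof treats the inequalities one at a time. We derive the theorem from one chain of $\ell_1$, $\ell_2$, and $\ell_\infty$ inequalities for a list of vectors. Substituting a single output direction of the kernel gives the whole norm hierarchy and two of the three upper bounds at once. Substituting the cardinal functions gives the bound on the Lebesgue constant. A transposition gives the third upper bound, and a short computation gives the $3\times3$ constant. No semidefinite ordering, eigenvalue inequality, or block factorization is needed. We also exhibit kernels that attain the constants, and show that the Muon-C constant is smaller than that of unfolding exactly when some side of the kernel is at least three.
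\end{abstract}

\noindent\textbf{Keywords:} Muon, Convolutional kernels, Spectral norm, Discrete Fourier transform, Lebesgue constant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Muon \citep{jordan2024muon} updates a weight matrix along an approximate polar factor of its momentum. With the exact factor, this is steepest descent in the spectral norm \citep{bernstein2024old}. A convolutional kernel offers several matrices to which the rule could be applied. One can use the channel matrix at each spatial offset, the single matrix obtained by unfolding the kernel, or the transfer matrix at each frequency of a kernel-sized grid. The last choice is the Muon-C optimizer of \citet{qing2026muonc}.

Each choice replaces the operator norm of the convolution by a more tractable norm, so one needs to know how much is lost. The main theorem of \citet{qing2026muonc} answers this for all three. It orders the norms, bounds the distortion of each, and shows that the bound for Muon-C never exceeds the bound for unfolding. The original proof is already short and elementary. It is, however, a collection of separate arguments, one for each inequality.

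In this article, we replace most of that collection by a single argument with three components. The first is a reduction to one output direction. After the kernel is multiplied on the left by a unit row vector, each of the four matrix norms becomes an ordinary norm of a list of vectors or of its Fourier transform. The second is a chain of inequalities among these ordinary norms, in which every link is immediate. The third is to regard the cardinal functions of interpolation as a kernel in their own right. All Fourier samples of this kernel have modulus one, so the bound on the Lebesgue constant is one more instance of the chain.

We make two contributions.
\begin{itemize}
\item We prove the full comparison theorem, with the same constants, for all kernel sizes and channel counts. Five inequalities that previously had five proofs now share one.
\item We use the same notation to settle when the Muon-C constant is strictly better than that of unfolding, and to give kernels attaining the constants. The proof of the inequalities does not depend on this supplement.
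\end{itemize}

Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:prelim} defines the norms. Section~\ref{sec:main} states the chain, the theorem, and their consequences. Section~\ref{sec:discussion} comments on scope. All proofs are in Appendix~\ref{app:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:related}

\emph{Muon for convolution.} \citet{bernstein2025modular} polarize each spatial offset separately, and \citet{boissin2026muon} run a Newton--Schulz iteration on the convolution operator while cropping to the kernel support. Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle} below are due to \citet[Section~5.3]{qing2026muonc}. Their Appendix~A contains the only earlier proof of the whole theorem that we know. Our evaluation of $\Lambda_3$ is a small variation on theirs, and our deduction of the corollary is theirs.

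\emph{Spectral norm bounds for convolution.} \citet{sedghi2019singular} compute the singular values of a circular convolution from its transfer matrices. By factoring those matrices, \citet{singla2021fantastic} bound the operator norm by the norm of an unfolding times the square root of the kernel area. \citet[Theorem~4]{yi2020asymptotic} bounds it by the sum of the norms of the spatial blocks. \citet[Theorem~1]{grishina2024tight} come closest to our method. They contract both channel axes with unit vectors to obtain a bound by the tensor spectral norm, and they bound the operator norm below by viewing the unfolding as a submatrix. Testing against unit vectors is thus a familiar device in this setting. We contract only the output axis, because this retains the norm of the unfolding exactly and lets one reduction serve all four norms.

\emph{Interpolation at roots of unity.} The constant $\Lambda_k$ below is the largest modulus on the unit circle of a polynomial of degree less than $k$ that is bounded by one at the $k$th roots of unity. \citet{gronwall1921sequence} studied this extremal problem, and a logarithmic upper bound was already known then. Bounding a Lebesgue constant by Cauchy--Schwarz and attaining it by aligning phases are standard techniques. We claim no new facts about $\Lambda_k$, and we prove those that we use.

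%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Four Norms of a Convolutional Kernel}
\label{sec:prelim}

We first recall the objects in the theorem. Write $|\cdot|$ for Euclidean length and $X^*$ for the conjugate transpose of $X$. The largest singular value of a real or complex matrix is
\begin{equation}\label{eq:op}
\opnorm{X}=\sup_{|x|=1}|x^*X|,
\end{equation}
where $x$ ranges over complex vectors. Put $[k]=\{0,\dots,k-1\}$, $\Omega=[k_h]\times[k_w]$, and $n=k_hk_w$. A kernel is a family $U=(U_a)_{a\in\Omega}$ of $C_{\mathrm{out}}\times C_{\mathrm{in}}$ matrices. Its unfolding $B_U$ places these matrices side by side, and its transfer matrix is
\[
A_U(\theta)=\sum_{a\in\Omega}U_a\,e^{-\ii\inner{a}{\theta}},\qquad \theta\in\mathbb{R}^2.
\]
The critical frequencies are $\omega_b=(2\pi p/k_h,\,2\pi q/k_w)$ for $b=(p,q)\in\Omega$. The four norms are
\begin{align*}
\spnorm{U}&=\max_a\opnorm{U_a}, & \patchnorm{U}&=\opnorm{B_U},\\
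\samplenorm{U}&=\max_b\opnorm{A_U(\omega_b)}, & \convnorm{U}&=\sup_\theta\opnorm{A_U(\theta)}.
\end{align*}
The first three belong to spatial-block Muon (Muon-S), unfolded Muon, and Muon-C. The fourth is the operator norm of the convolution on the infinite lattice. Finally, the cardinal functions and the Lebesgue constant are
\begin{equation}\label{eq:cardinal}
\ell^{(k)}_p(t)=\frac1k\sum_{r\in[k]}e^{-\ii r(t-2\pi p/k)},
\qquad
\Lambda_k=\sup_t\sum_{p\in[k]}\bigl|\ell^{(k)}_p(t)\bigr|.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From One Chain to the Norm Comparison}
\label{sec:main}

This section has three parts. We state the chain for lists of vectors, then state the theorem and indicate the two substitutions that yield it, and finally turn to the cases of equality.

\subsection{A Chain for Lists of Vectors}

By a \emph{list} we mean a family $c=(c_a)_{a\in\Omega}$ of complex row vectors of the same dimension, stacked as the rows of a matrix. A column vector is a list of scalars. Let $\|c\|_1$, $\|c\|_2$, and $\|c\|_\infty$ be the usual norms of the $n$ numbers $|c_a|$. Define a column vector $z(\theta)$ and the discrete Fourier matrix $F$ by
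\[
z(\theta)_a=e^{-\ii\inner{a}{\theta}},\qquad F_{ba}=e^{-\ii\inner{a}{\omega_b}}.
\]
The transfer function of $c$ is $f_c(\theta)=z(\theta)^\top c$, and $Fc$ is the list of its samples $f_c(\omega_b)$. All that we need from Fourier analysis is
\begin{equation}\label{eq:dft}
F^\top=F,\qquad F^*F=nI.
\end{equation}
The first identity holds because $\inner{a}{\omega_b}=\inner{b}{\omega_a}$. The second follows by summing a geometric series in each coordinate.

\begin{proposition}[The chain]
\label{prop:chain}
For every list $c$,
\begin{equation}\label{eq:chain}
\|c\|_\infty\le\|c\|_2\le\|Fc\|_\infty\le\sup_\theta|f_c(\theta)|
\le\|c\|_1\le\sqrt n\,\|c\|_2\le n\,\|c\|_\infty.
\end{equation}
\end{proposition}

The first four terms are the spatial, patch, sampled, and convolution norms of a kernel with one output channel.

\subsection{The Comparison Theorem}

We can now state the result of \citet{qing2026muonc}.

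\begin{theorem}[Finite-support norm comparison]
\label{thm:main}
For every real or complex kernel $U$ on $\Omega$,
\begin{equation}\label{eq:hierarchy}
\spnorm{U}\le\patchnorm{U}\le\samplenorm{U}\le\convnorm{U}
\end{equation}
and
\begin{equation}\label{eq:upper}
\convnorm{U}\le\min\bigl\{n\spnorm{U},\ \sqrt n\,\patchnorm{U},\ \Lambda_{k_h}\Lambda_{k_w}\samplenorm{U}\bigr\}.
\end{equation}
The Lebesgue constants satisfy
\begin{equation}\label{eq:lebesgue}
\Lambda_k\le\sqrt k,\qquad \Lambda_{k_h}\Lambda_{k_w}\le\sqrt n,
\end{equation}
and $\Lambda_3=5/3$. In the $3\times3$ case, the three factors in \eqref{eq:upper} are therefore $9$, $3$, and $25/9$.
\end{theorem}

The first substitution into \eqref{eq:chain} is $c_a=x^*U_a$, where $x$ is a unit output direction. The second is $c=\ell(\theta)$, the list of cardinal functions, which solves $F\ell(\theta)=z(\theta)$. Table~\ref{tab:comparison} sets the resulting proof beside the original. Parseval's identity and Cauchy--Schwarz are each used once, inside the chain, and nothing is used about the spectral norm beyond \eqref{eq:op}. The chain also shows that the first entry of the minimum in \eqref{eq:upper} is never smaller than the second.

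\begin{table}[t]
\centering
\small
\begin{tabular}{lp{0.41\linewidth}l}
\toprule
Claim & \citet{qing2026muonc} & This article\\
\midrule
$\mathrm{sp}\le\mathrm{patch}$ & Semidefinite ordering of Gram matrices & Chain at $x^*U$\\
$\mathrm{patch}\le\mathrm{samp}$ & Matrix Parseval identity and subadditivity of the largest eigenvalue & Chain at $x^*U$\\
$\mathrm{conv}\le n\,\mathrm{sp}$ & Triangle inequality for the spectral norm & Chain at $x^*U$\\
$\mathrm{conv}\le\sqrt n\,\mathrm{patch}$ & Block factorization of $A_U$ through $B_U$ & Chain at $x^*U$\\
$\Lambda_k\le\sqrt k$ & A second Parseval identity and Cauchy--Schwarz & Chain at $\ell$\\
$\mathrm{conv}\le\Lambda_{k_h}\Lambda_{k_w}\,\mathrm{samp}$ & Interpolation formula, quoted & Transpose of $F\ell=z$\\
\bottomrule
\end{tabular}
\caption{The argument behind each nontrivial inequality of Theorem~\ref{thm:main}. Both proofs end with a direct evaluation of $\Lambda_3$.}
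\label{tab:comparison}
\end{table}

The optimizer guarantee follows as in the original paper. Let $\kappa_{\mathrm{sp}}=n$, $\kappa_{\mathrm{patch}}=\sqrt n$, and $\kappa_{\mathrm{samp}}=\Lambda_{k_h}\Lambda_{k_w}$, and pair real kernels by the entrywise inner product.

\begin{corollary}[Oracle guarantee]
\label{cor:oracle}
Fix a real kernel $M$, a radius $\rho>0$, and $r\in\{\mathrm{sp},\mathrm{patch},\mathrm{samp}\}$. Suppose that $U^\star$ minimizes $\inner{M}{U}$ over real kernels with $\|U\|_r\le\rho$. Then $\convnorm{U^\star/\kappa_r}\le\rho$, and every real kernel $V$ with $\convnorm{V}\le\rho$ satisfies
\[
-\inner{M}{U^\star/\kappa_r}\ \ge\ -\inner{M}{V}/\kappa_r.
\]
\end{corollary}

For $3\times3$ kernels, the rescaled Muon-C step is thus guaranteed $9/25$ of the best linear decrease, against $1/3$ for unfolding and $1/9$ for spatial blocks.

\subsection{Sharpness of the Constants}

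Theorem~\ref{thm:main} supplies upper bounds on the three distortions. The next result identifies them as the actual worst cases.

\begin{proposition}[Attainment and strictness]
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For $r\in\{\mathrm{sp},\mathrm{patch}\}$, some nonzero real kernel satisfies $\convnorm{U}=\kappa_r\|U\|_r$. The same holds for $r=\mathrm{samp}$ if $k_h=k_w=3$ or if $C_{\mathrm{in}},C_{\mathrm{out}}\ge2$.
\item[(b)] We have $\kappa_{\mathrm{samp}}<\kappa_{\mathrm{patch}}$ if and only if $\max\{k_h,k_w\}\ge3$.
\end{enumerate}
\end{proposition}

Some condition is needed for the sampled norm in part (a). A real single-channel $2\times1$ kernel $(\alpha,\beta)$ has sampled and convolution norms both equal to $|\alpha|+|\beta|$, although $\Lambda_2=\sqrt2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

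The comparison theorem is stated for matrices, but it holds in each output direction separately, before any supremum is taken. This is why no matrix analysis is required and why the channel counts do not enter the constants. The proof also explains why $\sqrt n$ appears both as the distortion of unfolding and as the bound on the Lebesgue constant. Both occurrences come from the link $\|c\|_1\le\sqrt n\,\|c\|_2$, applied once to the kernel and once to the cardinal functions.

The argument carries over to any number of spatial axes, with $n$ the product of the side lengths and one factor $\Lambda_k$ per axis. Like the original theorem, it concerns norms and exact single-step oracles. It makes no claim about strided operators, Newton--Schulz error, or the speed of training.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs}
\label{app:proofs}

The first two proofs make up the entire proof of the comparison theorem.

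\begin{proof}[Proof (Proposition~\ref{prop:chain})]
A sum of $n$ squares lies between its largest term and $n$ times that term, which gives the first and last links. The same fact and \eqref{eq:dft} give the second link:
\[
\sqrt n\,\|c\|_2=\|Fc\|_2\le\sqrt n\,\|Fc\|_\infty .
\]
The third holds because the rows of $Fc$ are values of $f_c$. The fourth is the triangle inequality, and the fifth is Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
\emph{Substituting the kernel.} For a unit vector $x\in\C^{C_{\mathrm{out}}}$, take $c_a=x^*U_a$. Then $\|c\|_2=|x^*B_U|$ and $f_c=x^*A_U$. By \eqref{eq:op}, and because suprema commute, taking the supremum over $x$ in \eqref{eq:chain} gives
\[
\spnorm{U}\le\patchnorm{U}\le\samplenorm{U}\le\convnorm{U}\le\sqrt n\,\patchnorm{U}\le n\spnorm{U}.
\]
This is \eqref{eq:hierarchy} together with the first two bounds in \eqref{eq:upper}.

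\emph{Substituting the cardinal functions.} Let $\ell(\theta)$ be the column vector with entries $\ell^{(k_h)}_p(\theta_1)\,\ell^{(k_w)}_q(\theta_2)$ for $(p,q)\in\Omega$. The definitions \eqref{eq:cardinal} say that $\ell=F^*z/n$ and $\sup_\theta\|\ell\|_1=\Lambda_{k_h}\Lambda_{k_w}$. Thus $F\ell=z$, and the fifth and second links of \eqref{eq:chain} give
\begin{equation}\label{eq:ell}
\|\ell\|_1\le\sqrt n\,\|\ell\|_2\le\sqrt n\,\|z\|_\infty=\sqrt n.
\end{equation}
Hence $\Lambda_{k_h}\Lambda_{k_w}\le\sqrt n$, and the case $k_h=k_w=k$ is $\Lambda_k\le\sqrt k$. Transposing $F\ell=z$ gives $z^\top=\ell^\top F$, so
\[
|f_c(\theta)|=|\ell(\theta)^\top Fc|\le\Lambda_{k_h}\Lambda_{k_w}\|Fc\|_\infty.
\]
With $c_a=x^*U_a$, the supremum over $x$ and $\theta$ is the third bound in \eqref{eq:upper}.

\emph{The value of $\Lambda_3$.} Factoring out the middle term in \eqref{eq:cardinal} gives $|\ell^{(3)}_p(t)|=|y_p|$, where the numbers $y_p=\bigl(1+2\cos(t-2\pi p/3)\bigr)/3$ lie in $[-1/3,1]$ and sum to $1$. Two of them have the same sign, counting zero as positive. If $y$ is the remaining one, then
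\[
|y_0|+|y_1|+|y_2|=|y|+|1-y|=1+|y|-y\le5/3.
\]
Equality holds at $t=\pi$, where the three numbers are $-1/3$, $2/3$, and $2/3$.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:oracle})]
The norm bound is \eqref{eq:upper}. By \eqref{eq:hierarchy}, we have $\|V\|_r\le\rho$, so $\inner{M}{U^\star}\le\inner{M}{V}$. Divide by $-\kappa_r$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:sharp})]
(a) Fix a real matrix $E$ with $\opnorm{E}=1$. The constant kernel $U_a=E$ has spatial norm $1$, patch norm $\sqrt n$, and convolution norm $n$, so it attains the first two constants.

For the $3\times3$ sampled norm, take $U_{(u,v)}=w_uw_vE$ with $w=(2,-1,2)/3$. The function $|\sum_u w_ue^{-\ii ut}|=|4\cos t-1|/3$ equals $1$ at $t=0,2\pi/3,4\pi/3$ and has maximum $5/3$. Hence $\samplenorm{U}=1$ and $\convnorm{U}=25/9$.

For a general size, continuity and periodicity give a point $\theta_0$ with $\|\ell(\theta_0)\|_1=\kappa_{\mathrm{samp}}$. Choose scalars $s_b$ of modulus one with $\ell(\theta_0)_b\,s_b=|\ell(\theta_0)_b|$, and put $c=F^{-1}s$. All samples of $f_c$ then have modulus one, while $f_c(\theta_0)=\ell(\theta_0)^\top s=\kappa_{\mathrm{samp}}$. To obtain a real kernel, set
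\[
U_a=\begin{pmatrix}\operatorname{Re}c_a&-\operatorname{Im}c_a\\ \operatorname{Im}c_a&\operatorname{Re}c_a\end{pmatrix}.
\]
In the orthonormal basis $(1,\mp\ii)^\top/\sqrt2$, the matrix $A_U(\theta)$ is diagonal with entries $f_c(\theta)$ and $\overline{f_c(-\theta)}$. The critical frequencies are closed under negation modulo $2\pi$, so $\samplenorm{U}=1$ and $\convnorm{U}\ge\kappa_{\mathrm{samp}}$. Equality follows from \eqref{eq:upper}. For more channels, pad with zeros.

(b) Directly from \eqref{eq:cardinal}, $\Lambda_1=1$ and $\Lambda_2=\max_t\bigl(|\cos(t/2)|+|\sin(t/2)|\bigr)=\sqrt2$. By \eqref{eq:lebesgue}, it remains to exclude $\Lambda_k=\sqrt k$ for $k\ge3$. If this equality held, then at a maximizing $t$ the Cauchy--Schwarz step in \eqref{eq:ell}, for the size $k\times1$, would be an equality. The numbers $|\ell^{(k)}_p(t)|$ would then be equal and nonzero. Summing the geometric series in \eqref{eq:cardinal} gives
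\[
\bigl|\ell^{(k)}_p(t)\bigr|\,\bigl|e^{\ii t}-e^{2\pi\ii p/k}\bigr|=\bigl|e^{\ii kt}-1\bigr|/k,
\]
so $e^{\ii t}$ would be equidistant from all $k$th roots of unity. For $k\ge3$ the only such point is the origin, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
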